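# Recovering Risk Aversion up to One Constant from High Frequency State-Price Densities when Beliefs are Scale Invariant

Claude

*Autonomous unpublished manuscript*

**Abstract**

A state-price density (SPD) is the product of beliefs and marginal utility. This paper gives conditions under which its movements separate the two. Beliefs are scale invariant and satisfy a nondegeneracy condition that holds in the Heston model and fails in the Black–Scholes model. News and taste shocks are independent and driven by finitely many Brownian motions, and taste shocks act through finitely many unknown functions of wealth. Then one arbitrarily short path of the SPD, for one maturity, identifies relative risk aversion at every observed date and strike up to a single additive constant. Beliefs over the strike range are identified up to the matching exponential tilt, and the constant itself is not identified. No historical returns, Markov property, stationarity or rational expectations are needed. With fixed tastes, smooth dynamics, a known number of factors and exogenous sampling, an explicit estimator based on $n$ noisy option prices has error $O_P(n^{-1/3+\eta})$ for any chosen $\eta>0$.

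Keywords: Option Pricing, Recovery, Pricing Kernel, High Frequency Data

JEL Codes: C14, C58, G12, G13

## 1 Introduction

The price of a claim on one state of the market reflects how likely investors think that state is, and how much they value wealth in it. The state-price density (SPD), which European options reveal (Breeden and Litzenberger, 1978), gives only the product. Many applications need the factors. A risk manager wants the probabilities, and an event study asks whether an announcement changed beliefs or risk aversion (Beber and Brandt, 2006).

There are two established ways to separate them. The first estimates beliefs from historical returns (Aït-Sahalia and Lo, 2000; Jackwerth, 2000; Rosenberg and Engle, 2002). It needs a long sample and rational expectations. The second is the recovery theorem of Ross (2015), which uses the state-price transitions of a time-homogeneous Markov state under a fixed utility function. Carr and Yu (2012), Qin and Linetsky (2016) and Walden (2017) extend it to continuous states under boundary or recurrence conditions. Jensen et al. (2019) replace time homogeneity by enough maturities. Borovička et al. (2016) show that permanent shocks generally make Ross's procedure return the wrong measure.

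Dalderop (2016) shows how high frequency quotes can be used to follow the SPD of a single maturity through the day. That estimator records the combined effect of beliefs and risk aversion. It also relies on homogeneity of option prices in the underlying and the strike (Merton, 1973), which that paper notes is hard to check.

We take the path of the SPD as the data, and impose homogeneity on beliefs instead of prices. News about the level of fundamentals then slides beliefs along the log-strike axis, while marginal utility stays in place. The departure of prices from homogeneity therefore measures the shape of risk aversion. The difficulty is that the level is unobserved, and that volatility, other latent factors and tastes deform the density at the same time.

Our main result, Theorem 1, recovers relative risk aversion as a function of both time and wealth, up to one number. Changes in risk aversion and revisions of subjective odds are identified exactly. We assume that news and taste shocks are independent and driven by finitely many Brownian motions, that taste shocks have profiles in an unknown finite-dimensional space, and that beliefs are nondegenerate. The factors may be latent and non-Markov. Permanent shocks, which obstruct Ross recovery, are here the source of identification.

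Theorem 2 drops the restriction on taste profiles. Under additional smoothness and rank conditions, finitely many candidates for the slope of risk aversion remain at each date. Theorem 3 gives an estimator with error $O_P(n^{-1/3+\eta})$, for fixed tastes, smooth dynamics, a known number of factors and exogenous sampling.

The closest use of SPD dynamics is by Augenblick and Lazarus (2017). They bound risk aversion from below using the average movement of risk-neutral beliefs under rational expectations. The link between the shape of utility and level-dependent price dynamics is known from Bick (1990), He and Leland (1993) and Franke et al. (1999). Dybvig and Rogers (1997) recover utility from one realization of an investor's wealth when the investment opportunities are known. Here beliefs and utility are both unknown, and both move.

Section 2 treats identification, Section 3 estimation, and Section 4 concludes. Proofs are collected in the Appendix.

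## 2 Separating beliefs from risk aversion

### 2.1 Model

Let $X$ be the log value of the market at the maturity $T>1$. We observe its conditional SPD $f_t(x)$ for $t\in[0,1]$ and $x$ in an open interval $I$. The time unit is arbitrary, so the observation period can be any short part of the option's life. Fix $x_0\in I$ and write $\partial=\partial/\partial x$.

A representative investor has beliefs $\mathbb P$. Her filtration $\mathcal F_t$ is generated by three independent sources: a Brownian motion $B$, a filtration $\mathcal G_t$ carrying all other news, and a filtration $\mathcal H_t$ carrying taste shocks. Initial information is trivial. The law that generates the data need only be absolutely continuous with respect to $\mathbb P$ on $\mathcal F_1$.

**(C1)** The terminal value and the pricing measure satisfy

$$X=Y_T+Z,\qquad Y_t=\int_0^t\sigma_s\,dB_s,\qquad \frac{d\mathbb Q}{d\mathbb P}=\frac{U(X)}{E\,U(X)}.\tag{1}$$

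Here $\sigma$ is positive, continuous and $\mathcal G$-adapted, and $Z$ is $\mathcal G_T$-measurable. The marginal utility $U(x)$ of wealth $e^x$ is a positive $\mathcal H_T$-measurable random function, with $E\,U(X)<\infty$ and $E\,U(x)<\infty$ for $x\in I$.

This is the sense in which beliefs are scale invariant: some shock multiplies terminal wealth without changing its other risks. Standard stochastic volatility models with imperfect leverage correlation have this form (Romano and Touzi, 1997).

Let $\pi_t$ be the density of $X-Y_t$ given $\mathcal G_t$, and let $u_t(x)=E(U(x)|\mathcal H_t)$. By independence, the subjective density of $X$ and the SPD are

$$p_t(x)=\pi_t(x-Y_t),\qquad f_t(x)\propto p_t(x)u_t(x).\tag{2}$$

Relative risk aversion is $R_t=-\partial\log u_t$. With $A_t=\partial\log p_t$, the observed score is

$$q_t:=\partial\log f_t=A_t-R_t.\tag{3}$$

An *Itô curve* is a continuous adapted process $g_t$ of $C^\infty$ functions such that $dg_t=b_t\,dt+\sum_i h^i_t\,dW^i_t$ for finitely many Brownian motions. The drift $b$ and the *loadings* $h^i$ are $C^\infty$ in $x$, with $\int_0^1(\|b_t\|+\sum_i\|h^i_t\|^2)dt<\infty$ for each $C^r$ norm on each compact interval. Such equations can be differentiated in $x$, and the Itô–Wentzell formula applies (Kunita, 1990, Ch. 3).

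**(C2)** $\log\pi_t$ is an Itô curve on $\mathbb R$, with loadings $\alpha^1,\dots,\alpha^d$ on a $\mathcal G$-Brownian motion $W$. Likewise $\log u_t$ is an Itô curve on $I$, with loadings $\beta^1,\dots,\beta^m$ on an $\mathcal H$-Brownian motion $N$. The processes $\partial\alpha^i_t$ and $\partial\beta^j_t$ are continuous in $t$ with values in $C^\infty$.

The numbers $d,m\ge0$ are unknown. Tastes are *fixed* if $m=0$, in which case $R_t=R$ for all $t$. Define

$$S^0_t=\operatorname{span}\{\partial^2\log\pi_t,\partial\alpha^1_t,\dots,\partial\alpha^d_t\},\qquad K_t=\operatorname{span}\{\partial\beta^1_t,\dots,\partial\beta^m_t\},$$

and let $S_t$ consist of the functions $g(\cdot-Y_t)$, $g\in S^0_t$, restricted to $I$. News moves the score in the directions $S_t$, and taste shocks move it in the directions $K_t$.

An *exponential polynomial* is a real function of the form $\sum_jP_j(x)e^{c_jx}$, with finitely many polynomials $P_j$ and complex $c_j$. Equivalently, it is annihilated by a nonzero differential operator with constant coefficients. The zero function is included.

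**(C3)** Almost surely, for all $t$, no nonzero element of $S^0_t$ equals an exponential polynomial on an open interval.

**(C4)** Almost surely, the spaces $K_t$, $t\in[0,1]$, lie in a common finite-dimensional space.

Condition (C3) holds, for instance, if the elements of $S_t^0$ are analytic and tend to zero at $\pm\infty$.

**Example 1.** Let $X$ be the terminal log value in the Heston (1993) model, with positive initial variance, positive volatility of variance, correlation $|\rho|<1$, and the Feller condition. The Appendix shows that (C3) holds for all such parameters. Let $U(x)=U_0(x)\exp(N_T\cdot\phi(x))$, where $U_0>0$ and $\phi$ are smooth, $\phi$ is bounded, and $E\,U_0(X)<\infty$. Then $K_t=\operatorname{span}\{\partial\phi_j\}$, and (C1)–(C4) hold. Taking $\phi_1(x)=-x$ on $I$ gives shocks that move risk aversion equally at all strikes. □

### 2.2 Moving and fixed directions

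The path reveals the spot covariance $c_t(x,y)=d[q(x),q(y)]_t/dt$. By independence it is the sum $c^S_t+c^K_t$ of the spot covariances of $A$ and $R$. Its range is

$$\mathcal L_t:=\operatorname{span}\{c_t(x,\cdot):x\in I\}=S_t+K_t.$$

The loading of $q$ on $B$ is $-\sigma_t\partial A_t$. Hence (3) gives the basic restriction

$$\partial q_t+\partial R_t\in S_t.\tag{4}$$

Even with fixed tastes, one date locates $\partial R$ only within an affine space. The next two lemmas show that these spaces are transversal at different dates.

**Lemma 1.** Let $S\subset C^\infty(\mathbb R)$ and $V\subset C^\infty(I)$ be finite-dimensional. Suppose no nonzero element of $S$ equals an exponential polynomial on an open interval. Then, for all but countably many $y$, no nonzero $g\in S$ has $g(\cdot-y)|_I\in V$.

It is classical that a function whose translates span a finite-dimensional space is an exponential polynomial (Anselone and Korevaar, 1964; see Almira and Shulman, 2016, for extensions). In Lemma 1 the function $g$ may change with $y$.

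**Lemma 2.** Let (C1)–(C3) hold and $0\le s<t\le1$. Let $V\subset C^\infty(I)$ be spanned by finitely many $\mathcal F_s\vee\mathcal G_T\vee\mathcal H_T$-measurable functions. Then $S_t\cap V=\{0\}$ almost surely. The same holds on any fixed open subinterval of $I$.

Thus news moves the SPD in directions not seen before, whereas under (C4) taste shocks reuse old ones.

### 2.3 Identification

Call a quantity *identified* if, for any two economies satisfying the conditions, one measurable function of the observed path equals it almost surely in both. Recovery takes three steps.

First, the taste directions are those that have already occurred:

$$K_t=\mathcal L_t\cap\sum_{s<t,\ s\text{ rational}}\mathcal L_s.\tag{5}$$

Give $\mathcal L_t$ the inner product whose reproducing kernel is $c_t$, and let $\Pi_t$ be the orthogonal projection on the right side of (5). Then $S_t=\ker\Pi_t$ and $c^K_t=(\Pi_t\otimes\Pi_t)c_t$.

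Second, write $Jc(x)=\int_{x_0}^xc(x,y)\,dy$. The change in risk aversion is

$$R_t-R_0=-\int_0^t\Pi_s\,(dq_s+Jc_s\,ds)+\int_0^tJc^K_s\,ds.\tag{6}$$

Third, $\partial R_0$ is the only function $r$ such that

$$r+\partial(R_t-R_0)+\partial q_t\in S_t\qquad\text{for }t=\tfrac12\text{ and }t=1.\tag{7}$$

**Theorem 1.** Let (C1)–(C4) hold.

(i) The function $(t,x)\mapsto R_t(x)-R_0(x_0)$ on $[0,1]\times I$ is identified, by (5)–(7). So is

$$e^{-R_0(x_0)(x-x_0)}\,p_t(x)/p_t(x_0).$$

In particular, changes over time in risk aversion and in the subjective log odds of any two outcomes in $I$ are identified.

(ii) If $Ee^{\gamma X}<\infty$, there is an economy satisfying (C1)–(C4), with beliefs equivalent to $\mathbb P$, the same filtration and the same $\mathbb Q$, whose risk aversion is $R_t+\gamma$. Hence the constant $R_0(x_0)$ is not identified.

One outside number therefore completes the recovery on $I$. For bounded $I$, the subjective mean of $X$ given $X\in I$ at one date suffices, because it is strictly increasing in the tilt.

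The same argument interprets the homogeneity assumption on prices. If a level shock moves the log-price SPD by a nonzero pure translation, then $\partial q_t\in\mathcal L_t$. This property can be read from the path.

**Corollary 1.** Let (C1)–(C3) hold with fixed tastes, and let $t\in(0,1]$. Almost surely, $\partial q_t\in\mathcal L_t$ if and only if relative risk aversion is constant on $I$.

Recovery of $R$ also survives some additional risk premia. Suppose $d\mathbb Q/d\mathbb P\propto D\,U(X)$, where $D>0$ is $\mathcal G_T$-measurable with mean one, as with a separate premium for variance risk. Then (C1) holds for the measure $D\cdot\mathbb P$. If (C2)–(C4) hold for it too, Theorem 1 still recovers $R$ up to a constant. The recovered beliefs then absorb $D$, as in Borovička et al. (2016).

**Example 2.** Condition (C3) cannot be dropped. Let $X=B_T$ and let tastes be fixed, so that $S_t^0$ consists of the constants. For $\kappa>0$, tilt $\mathbb P$ by $e^{-\kappa X^2/2}$ and multiply $U$ by $e^{\kappa x^2/2}$. Prices do not change. The new conditional mean of $X$ is $B_t/(1+\kappa(T-t))$, a martingale with deterministic volatility. So (C1), (C2) and (C4) still hold, while risk aversion becomes $R(x)-\kappa x$. □

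### 2.4 General taste shocks

Condition (C4) generally excludes a reference point that wanders along the wealth axis. Such a taste shock can resemble news.

**Example 3.** For $i=1,2$, let $l_i$ be the density of the equal mixture of $\mathrm N(-i,1)$ and $\mathrm N(i,1)$. Let $\phi_{i,t}$ be its convolution with $\mathrm N(0,T-t)$. Take $X=B_T+Z$, where $Z\sim l_1$ is revealed at $T$, and $U(x)=l_2(x-N_T)$. Then

$$f_t(x)\propto\phi_{1,t}(x-B_t)\,\phi_{2,t}(x-N_t).$$

Exchanging $(l_1,B)$ with $(l_2,N)$ gives the same path, with beliefs and marginal utility interchanged. Writing $v=1+T-t$, we have

$$\partial^2\log\phi_{i,t}(x)=-1/v+(i/v)^2\operatorname{sech}^2\big((i/v)x\big).$$

These functions have complex poles, so (C1)–(C3) hold in both economies. Thus (C4) cannot be dropped from Theorem 1. □

The ambiguity is nevertheless finite under the following condition, which replaces (C3) and (C4).

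**(C5)** The $\partial\alpha^i$ and $\partial\beta^j$ are Itô curves with loadings continuous in $t$, driven by $\mathcal G$- and $\mathcal H$-Brownian motions that extend $W$ and $N$, respectively. For all $t$, the space $\mathcal L_t$ has dimension $k=1+d+m$, and no nonzero $\xi\in\mathcal L_t$ has $\partial\xi\in\mathcal L_t$.

**Theorem 2.** Let (C1), (C2) and (C5) hold, and let $t\in(0,1)$. The observed path determines a list of at most $2^k-1$ triples that almost surely contains $(\partial R_t,S_t,K_t)$.

Example 3 satisfies (C5), since its two score loadings have double poles at disjoint sets of points and their derivatives have triple poles there. So the list cannot always be reduced to one element. The proof uses the way $\mathcal L_t$ itself responds to shocks. Second derivatives are used in a related way to separate additive components by Lachapelle et al. (2023).

## 3 Estimating risk aversion from European options

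### 3.1 Estimator

Let $C_t(x)=\int(e^y-e^x)^+f_t(y)\,dy$ be the undiscounted call price at log strike $x$, so that $f_t=e^{-x}(\partial^2-\partial)C_t$. Call an Itô curve *regular* if its drift and loadings are continuous in $t$.

**(C6)** Tastes are fixed, and $\dim S_t$ equals a known number $k$ for all $t$. The call price is a regular Itô curve on $I$. So are its drift, its loadings, and the loadings of its loadings, all driven by one finite-dimensional $\mathcal F$-Brownian motion $\mathbf W$.

**(C7)** $I$ is bounded, and we observe $x_i$ and $\tilde C_i=C_{i/n}(x_i)+\epsilon_i$ for $i\le n$. The $x_i$ are i.i.d. uniform on $I$. The $\epsilon_i$ are i.i.d. with mean zero and all moments finite. The two sequences and the economy are mutually independent.

The smoothness in (C6) holds when prices are smooth functions of time, strike and a diffusion with smooth coefficients. The sampling scheme is simpler than the point process scheme of Dalderop (2016).

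Fix $\eta\in(0,1/3)$ and a nondegenerate compact interval $I_0\subset I$. Let $\omega$ be a smooth, compactly supported kernel of order $\ell\ge4/\eta$, and set $h=n^{-\eta/8}$ and $\omega_h=\omega(\cdot/h)/h$. Divide the sample into bins of $\lfloor n^{2/3}\rfloor$ consecutive observations, each of duration $\Delta=\lfloor n^{2/3}\rfloor/n$. In each bin estimate the SPD on $I_0$ by

$$\hat f(x)=\frac{|I|}{n\Delta}\sum_{i\in\text{bin}}w(x,x_i)\tilde C_i,\qquad w(x,y)=(\partial_y^2+\partial_y)\{e^{-y}\omega_h(x-y)\}.\tag{8}$$

Group the bins into disjoint blocks of $k+1$, discarding any remainder. Write $\hat f_{b,0},\dots,\hat f_{b,k}$ for the estimates in block $b$.

By (4), $\partial f_t+Rf_t$ lies in the span of $f_t$ and its loadings. That span is approximated by $k+1$ consecutive densities. Let $\operatorname{Gr}$ denote the Gram determinant in $L^2(I_0)$, and define $\hat R$ as the minimizer of

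$$Q_n(r)=\sum_b\operatorname{Gr}\big(\hat f_{b,0},\dots,\hat f_{b,k},\ \partial\hat f_{b,0}+r\hat f_{b,0}\big)\tag{9}$$

over $r\in L^2(I_0)$ with $\int_{I_0}r=0$. The criterion is quadratic in $r$ and needs no penalty. Determinants of consecutive increments were used by Jacod and Podolskij (2013) to test the rank of a volatility matrix.

### 3.2 Rate of convergence

**Theorem 3.** Let (C1)–(C3), (C6) and (C7) hold, and let $\bar R$ be the average of $R$ over $I_0$. With probability tending to one, (9) has a unique minimizer, and

$$\|\hat R-(R-\bar R)\|_{L^2(I_0)}=O_P(n^{-1/3+\eta}).$$

For comparison, a Brownian price observed with Gaussian noise can be estimated at a given instant only at the rate $n^{-1/4}$. The faster rate arises because the first-order errors of different blocks are martingale differences. We do not claim that the exponent $1/3$ is optimal. The implied constant is large when the spaces $S_t$ change little over the sample.

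## 4 Conclusion

Under (C1)–(C4), one short path of the SPD reduces the separation of beliefs from risk aversion to one unknown number. The question whether a given move was due to beliefs or to tastes does not involve that number. The level of risk aversion, and with it the equity premium, does.

The results exclude jumps during the observation period and taste shocks that are correlated with news. Estimation has been treated only for fixed tastes, and finite-sample performance has not been studied.

## Appendix

**Proof of Lemma 1.** Let $g=(g_1,\dots,g_k)$ and $v=(v_1,\dots,v_r)$ be bases of $S$ and $V$. Define the linear map

$$F(y)(a,b)=a\cdot g(\cdot-y)+b\cdot v\in C^\infty(I).$$

Suppose the claim fails. Then the set $E=\{y:\operatorname{rank}F(y)=j\}$ is uncountable for some $j<k+r$.

For $y_0\in E$, choose $j$ points of $I$ such that $F(y_0)$, evaluated at these points, has rank $j$. The evaluated matrix keeps rank $j$ on a small interval $O\ni y_0$, and has a smooth nonvanishing null vector $(a(y),b(y))$ there. For $y\in E\cap O$, its null space contains that of $F(y)$ and has the same dimension. Hence

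$$a(y)\cdot g(x-y)+b(y)\cdot v(x)=0,\qquad x\in I,\ y\in E\cap O.\tag{10}$$

For these $y$ we have $a(y)\ne0$, since $v$ is a basis. Take $O$ so short that some open interval $I'$ lies in $I-y$ for every $y\in O$. Countably many such $O$ cover $E$, so we may assume that $E\cap O$ is uncountable.

Regard $C^\infty(I')$ as a module over the polynomial ring $\mathbb R[\partial]$. Its torsion elements are the exponential polynomials. The quotient by them is torsion free, and by hypothesis $S$ embeds in it. The submodule of the quotient generated by $S$ is finitely generated and torsion free over a principal ideal domain, so it is free. Fix a basis, and define the degree of a nonzero element as the largest degree of its polynomial coordinates. Applying $\partial$ raises the degree by exactly one.

For some integer $D$, the element $a(y)\cdot g$ has degree $D$ for uncountably many $y\in E\cap O$. Choose among these a point $y_1$ at which they accumulate. A smooth function has all derivatives zero at an accumulation point of its zeros. We use this fact twice.

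First, the elements of $S$ of degree at most $D$, together with zero, form a linear subspace. Applying the fact to the linear equations defining this subspace shows that it contains $a^{(i)}(y_1)\cdot g$ for every $i$. Therefore

$$w_n=\sum_{i=0}^n\binom ni(-\partial)^{n-i}\big(a^{(i)}(y_1)\cdot g\big)$$

has degree exactly $n+D$, contributed by the term $i=0$. So $w_0,w_1,\dots$ are linearly independent on $I'$.

Second, we may differentiate (10) $n$ times in $y$ at $y_1$. This gives $w_n(\cdot-y_1)|_I\in V$ for every $n$, which contradicts $\dim V<\infty$. □

**Proof of Lemma 2.** Condition on $\mathcal F_s\vee\mathcal G_T\vee\mathcal H_T$. This fixes $S^0_t$ and $V$, while $Y_t$ is normal with variance $\int_s^t\sigma_r^2dr>0$. It therefore avoids the countable set in Lemma 1. The argument applies to any open interval. □

**Proof of Theorem 1.** (i) *Step 1: the two spaces.* Fix $t>0$ and let $\mathcal V_t$ be the algebraic sum in (5). It is a countable union of spaces covered by Lemma 2, so $S_t\cap\mathcal V_t=\{0\}$ almost surely.

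By (C4), the sum of the $K_s$ over rational $s<t$ is finite-dimensional, hence closed. By continuity of $\partial\beta^j$ it contains $K_t$. Since $K_s\subset\mathcal L_s$, we get $K_t\subset\mathcal V_t$, and so $S_t\cap K_t=\{0\}$. If $\xi^S+\xi^K\in\mathcal V_t$ with $\xi^S\in S_t$ and $\xi^K\in K_t$, then $\xi^S\in\mathcal V_t$, so $\xi^S=0$. This proves (5).

The reproducing kernel norm of $\xi\in\mathcal L_t$ is the smallest Euclidean norm of a coefficient vector expressing $\xi$ in the loadings of $q$. As the sum $S_t+K_t$ is direct, this minimization splits:

$$\|\xi^S+\xi^K\|^2=\|\xi^S\|^2+\|\xi^K\|^2.$$

Hence $S_t\perp K_t$, which gives $S_t=\ker\Pi_t$ and the formula for $c^K_t$. By Fubini's theorem, these statements also hold almost surely for almost every $t$.

*Step 2: changes in risk aversion.* Let $a_t(x)$ be the vector of loadings of $\log p_t(x)$ on $\tilde W=(B,W)$. For each test function $\phi$, the process $\int\phi p_t=E(\phi(X)|\mathcal F_t)$ is a martingale. So $p_t(x)$ has no drift, and

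$$d\log p_t=a_t\cdot d\tilde W_t-\tfrac12|a_t|^2dt.$$

This is the usual equation for a conditional density (Filipović et al., 2012). Differentiate it in $x$ and use $Jc^S_t=\partial a_t\cdot(a_t-a_t(x_0))$. Treating the martingale $u_t(x)$ in the same way, we obtain

$$\begin{aligned}dA_t+Jc^S_t\,dt&=\partial a_t\cdot(d\tilde W_t-a_t(x_0)dt),\\ -dR_t+Jc^K_t\,dt&=\partial\beta_t\cdot(dN_t-\beta_t(x_0)dt).\end{aligned}\tag{11}$$

The left sides add up to $dM_t:=dq_t+Jc_t\,dt$. The projection $\Pi_t$ annihilates the components of $\partial a_t$ and fixes those of $\partial\beta_t$. This gives (6), once its integral is defined.

To define it, enumerate the finite tuples of rational points of $I$. At time $t$ take the first tuple $(z_i)$ at which evaluation is an isomorphism on $\mathcal L_t$, and let $b^i_t\in\mathcal L_t$ satisfy $b^i_t(z_j)=\delta_{ij}$. Set

$$\Pi_t\,dM_t=\sum_i(\Pi_tb^i_t)\,dM_t(z_i).$$

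The integrands are predictable functions of the observed path. At a given $x$, first restrict the integral to times at which the tuple is among the first $n$ and the integrands are bounded by $n$. By (11), the result is the integral of the second right side in (11) over those times. Dominated convergence for stochastic integrals gives (6) as $n\to\infty$.

*Step 3: the initial slope.* By (4), $r=\partial R_0$ solves (7). Two solutions differ by an element of $S_{1/2}\cap S_1$, which is $\{0\}$ by Lemma 2. Integrating from $x_0$ and adding (6) gives $R_t(x)-R_0(x_0)$. The statement about beliefs follows from $\partial\log p_t=q_t+R_t$.

Finally, take two economies. Under either law, $q(x)$ is a semimartingale in the filtration of the observed path. It is therefore a semimartingale under the average of the two laws. Covariations and stochastic integrals computed under the average are valid under each (Protter, 2005, Chs. II and IV). So one measurable function of the path serves both economies.

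(ii) Let $d\mathbb P'\propto e^{\gamma X}d\mathbb P$ and $U'(x)=e^{-\gamma x}U(x)$. Then $\mathbb Q$ is unchanged. With $\Sigma_t=\int_0^t\sigma_s^2ds$,

$$E(e^{\gamma X}|\mathcal F_t)=e^{\gamma Y_t-\gamma^2\Sigma_t/2}D_t,\qquad D_t=E(e^{\gamma Z+\gamma^2\Sigma_T/2}|\mathcal G_t).\tag{12}$$

Apply Girsanov's theorem conditionally on $\mathcal G_T\vee\mathcal H_T$. Under $\mathbb P'$, the process $B'=B-\gamma\int\sigma\,dt$ is a Brownian motion, the sources $B',\mathcal G,\mathcal H$ are independent, and the law of $\mathcal H$ is unchanged. These sources generate the same filtration. So (C1) holds with $Z'=Z+\gamma\Sigma_T$, and $R'_t=R_t+\gamma$.

The martingale in (12) is the $L^1$ limit of $\int_{-j}^je^{\gamma x}p_t(x)dx$. Hence on $[0,1]$ it is a stochastic integral with respect to $(B,W)$. The $\mathcal G$-martingale $D$ has zero covariation with $B$, so it is a stochastic integral with respect to $W$. Bayes' rule gives

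$$\pi'_t(z)=e^{\gamma z-\gamma^2\Sigma_t/2}\,\pi_t(z-\gamma\Sigma_t)/D_t.$$

By Itô's formula and Girsanov's theorem, (C2) holds under $\mathbb P'$. The new space $S_t^0$ is a translate of the old one, and $K_t$ is unchanged. So (C3) and (C4) hold too. □

**Proof of Corollary 1.** Here $\mathcal L_t=S_t$. By (4), $\partial q_t\in S_t$ if and only if $\partial R\in S_t$. Apply Lemma 2 with $V=\operatorname{span}\{\partial R\}$. □

**Proof of Theorem 2.** The $k$ loadings of $q$ are linearly independent, so every $\xi\in\mathcal L_t$ splits uniquely as $\xi^S+\xi^K$. Choose points $z_i$ and the basis $b^i$ as in Step 2 above. The same points serve at times near $t$. There the $b^i$ are locally Itô curves, being smooth functions of the spanning curves $\partial A$, $\partial\alpha^i(\cdot-Y)$ and $\partial\beta^j$.

For an Itô process $\Xi$ with continuous loadings and $\xi\in\mathcal L_t$, put

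$$D_\xi\Xi=\sum_{i,j}\frac{d[\Xi,q(z_i)]_t}{dt}\,(\mathbf c^{-1})_{ij}\,\xi(z_j),\qquad\mathbf c=(c_t(z_i,z_j))_{i,j}.$$

If $\xi$ has coefficient vector $\theta$ in the loadings of $q$, then $D_\xi\Xi$ is the inner product of $\theta$ with the loadings of $\Xi$ on $(B,W,N)$. The bilinear map

$$\Gamma(\xi,\zeta)=\sum_i\zeta(z_i)D_\xi b^i$$

is determined by the observed path. Write $\equiv$ for equality modulo $\mathcal L_t$. If $\zeta_s\in\mathcal L_s$ is an Itô curve, then $\zeta_s=\sum_i\zeta_s(z_i)b_s^i$, and the product rule gives $D_\xi\zeta\equiv\Gamma(\xi,\zeta_t)$.

Let $e=\partial A_t$, which is nonzero. Since $D_\xi A=\xi^S$, we have $\Gamma(\xi,e)\equiv\partial\xi^S$. Next, $D_e$ takes $-1/\sigma_t$ times the loading on $B$. It therefore acts as $\partial$ on $\partial A$ and on each $\partial\alpha^i(\cdot-Y)$, and it annihilates each $\partial\beta^j$. Thus

$$\Gamma(e,\xi)\equiv\Gamma(\xi,e)\equiv\partial\xi^S.\tag{13}$$

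Consider the observable quadratic map $\Phi(\xi)=\Gamma(\xi,\xi)-\partial\xi$, with values in a finite-dimensional subspace of $C^\infty(I)/\mathcal L_t$. Call a zero regular if the derivative there is injective. By (13), $\Phi(e)=0$ and

$$\Phi'(e)\xi\equiv\partial(\xi^S-\xi^K),\qquad\Phi'(0)\xi\equiv-\partial\xi.$$

By (C5), both $e$ and $0$ are regular zeros. Any finite set of regular zeros stays regular when $\Phi$ is composed with a generic linear map to $\mathbb R^k$. By Bézout's theorem, $k$ equations of degree at most two in $k$ unknowns have at most $2^k$ nonsingular solutions. So $e$ is one of at most $2^k-1$ nonzero regular zeros.

Given $e$, we have $\partial R_t=e-\partial q_t$. By (C5), relation (13) determines the map $\xi\mapsto\xi^S$, and hence its range $S_t$ and kernel $K_t$. Applying these rules to each nonzero regular zero, and discarding those for which (13) has no solution, gives the list. □

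**Proof of Theorem 3.** *Step 1: expansion.* We localize as in Jacod and Protter (2012, §4.4.1). Freeze the highest-order coefficients in (C6) when their Sobolev norms of order $\ell+4$, on a compact neighbourhood of $I_0$ in $I$, first reach a large constant. Rebuild $C$ from the frozen coefficients, and omit blocks that start after this stopping time. Nothing changes on an event of probability arbitrarily close to one, and all coefficients now have bounded moments of every order. Below, $O(\cdot)$ holds in every $L^p$, uniformly over blocks, and curves are measured in the Sobolev space $H^1(I_0)$.

Let $\mu$, $\Lambda^i$ and $\Lambda^{ij}$ be the drift of $f$, its loadings, and their loadings. For $t$ in a block starting at $s$, the Burkholder–Davis–Gundy inequality gives

$$f_t=f_s+\Lambda_s(\mathbf W_t-\mathbf W_s)+E_{s,t}+O(\Delta^{3/2}),\tag{14}$$

where

$$E_{s,t}=\mu_s(t-s)+\sum_{i,j}\Lambda^{ij}_s\int_s^t(\mathbf W^j_r-\mathbf W^j_s)\,d\mathbf W^i_r=O(\Delta).$$

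Given the economy, integration by parts shows that (8) has mean equal to the bin average of $\omega_h*f_{i/n}$. This differs from the bin average of $f_{i/n}$ by $O(h^\ell)=O(\Delta^{3/2})$. The centred errors of different bins are conditionally independent. Since $\|w(\cdot,y)\|_{H^1}=O(h^{-4})$, Rosenthal's inequality bounds them by $O((n\Delta)^{-1/2}h^{-4})=O(\Delta h^{-4})$. Put $\delta=\Delta^{1/2}h^{-4}$, so that $\delta^2\asymp n^{-1/3+\eta}$.

For block $b$, define

$$v^b=\Big(\hat f_{b,0},\ \frac{\hat f_{b,1}-\hat f_{b,0}}{\sqrt\Delta},\ \dots,\ \frac{\hat f_{b,k}-\hat f_{b,k-1}}{\sqrt\Delta}\Big).$$

Let $\bar W_j$ and $\bar E_j$ be the averages of $\mathbf W_t-\mathbf W_s$ and $E_{s,t}$ over the observation times of bin $j$, and set $\zeta_j=(\bar W_j-\bar W_{j-1})/\sqrt\Delta$. By (14),

$$v^b=v^{(0)}+v^{(1)}+v^{(\epsilon)}+O(\Delta),$$

with

$$v^{(0)}=(f_s,\Lambda_s\zeta_1,\dots,\Lambda_s\zeta_k),\qquad v^{(1)}=\Big(\Lambda_s\bar W_0,\frac{\bar E_1-\bar E_0}{\sqrt\Delta},\dots,\frac{\bar E_k-\bar E_{k-1}}{\sqrt\Delta}\Big).$$

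Here $v^{(1)}=O(\sqrt\Delta)$. The sampling error $v^{(\epsilon)}$ is $O(\delta)$ and has mean zero given the economy and the earlier blocks.

*Step 2: the normal equations.* For $v=(v_0,\dots,v_k)$, define the self-adjoint operator $\Psi(v)$ on $L^2(I_0)$ by $\langle\Psi(v)\phi,\phi\rangle=\operatorname{Gr}(v,\phi)$. It is a polynomial in $v$. It equals $\operatorname{Gr}(v)$ times the projection orthogonal to $v_0,\dots,v_k$. Put

$$G(v)=v_0\,\Psi(v)(\partial v_0+Rv_0),\qquad H(v)\phi=v_0\,\Psi(v)(v_0\phi).$$

Both are continuous polynomials on $H^1(I_0)^{k+1}$, since the $H^1$ norm dominates the supremum norm. As $\Psi(v)v_0=0$, the operator $H(v)$ annihilates constants and $G(v)$ has mean zero. Column operations in the Gram determinants show that the normal equations of (9) are

$$\bar H\,\big(\hat R-(R-\bar R)\big)=-\bar G,\tag{15}$$

where $\bar H$ and $\bar G$ are the averages of $H(v^b)$ and $G(v^b)$ over blocks.

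*Step 3: the right side.* On $I_0$, let $\mathcal W_t=\operatorname{span}\{f_t,\Lambda^1_t,\Lambda^2_t,\dots\}$. The loadings of $q$ are $\partial(\Lambda^i/f)$, so

$$\mathcal W_t=\{f_t\phi:\partial\phi\in S_t\}.\tag{16}$$

By (C3), restriction to $I_0$ does not reduce the dimension of $S_t$, so $\dim\mathcal W_t=k+1$. Let $P_t$ be the orthogonal projection on $\mathcal W_t$. The $k+1$ components of $v^{(0)}$ lie in $\mathcal W_s$, and they either span it or have zero Gram determinant. Hence

$$\Psi(v^{(0)})=\operatorname{Gr}(v^{(0)})(\mathrm{Id}-P_s).$$

By (4) and (16), $\partial f_s+Rf_s=f_sA_s\in\mathcal W_s$. So $G(v^{(0)})=0$, and

$$G(v^b)=G'(v^{(0)})v^{(1)}+G'(v^{(0)})v^{(\epsilon)}+O(\delta^2).$$

The second term has conditional mean zero. For the first, let $\iota v=(v_0,-v_1,\dots,-v_k)$, so that $G\circ\iota=G$. Reversing the sign of all Brownian increments after $s$ preserves their conditional law and leaves $E_{s,t}$ unchanged. It sends $v^{(0)}$ to $\iota v^{(0)}$ and $v^{(1)}$ to $-\iota v^{(1)}$. It therefore changes the sign of $G'(v^{(0)})v^{(1)}$, which must also have conditional mean zero.

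The linear terms are thus martingale differences in $L^2(I_0)$ of size $O(\delta)$. The number of blocks is of order $1/\Delta$, so

$$\|\bar G\|=O_P(\delta\sqrt\Delta+\delta^2)=O_P(\delta^2).$$

*Step 4: the left side.* Let $\mathsf H_t\phi=f_t(\mathrm{Id}-P_t)(f_t\phi)$. This operator is norm continuous in $t$, because $\dim\mathcal W_t$ is constant. We have

$$H(v^b)=\operatorname{Gr}(v^{(0)})\mathsf H_s+O(\delta).$$

The vector $(\zeta_1,\dots,\zeta_k)$ is Gaussian and independent of $\mathcal F_s$. In each Brownian coordinate, its covariance tends to the positive definite tridiagonal matrix with entries $2/3$ on the diagonal and $1/6$ beside it. Also, $\operatorname{Gr}(v^{(0)})$ is a nonnegative polynomial in $\zeta$ that is not identically zero. Its conditional mean therefore converges, uniformly in $s$, to a continuous process $\lambda_s>0$.

The operator $\mathsf H_s$ is multiplication by $f_s^2\in H^1(I_0)$ minus a Hilbert–Schmidt operator. Apply the variance bound for martingale differences in each of these two Hilbert spaces, and pass to the limit in the remaining Riemann sum. In operator norm,

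$$\bar H\xrightarrow{p}\mathsf H:=\int_0^1\lambda_t\mathsf H_t\,dt.$$

The limit is nonnegative. It is multiplication by a strictly positive continuous function minus a compact operator, so it is Fredholm. If $\mathsf H\phi=0$, then by continuity $f_t\phi\in\mathcal W_t$ for all $t$. By (16), $\partial\phi\in S_{1/2}\cap S_1$ on $I_0$, and Lemma 2 shows that $\phi$ is constant.

Hence $\mathsf H$ is almost surely bounded below on functions of mean zero. On that subspace, $\bar H$ is positive definite with probability tending to one, and its inverse is $O_P(1)$. The theorem now follows from (15). □

**Proof of the claim in Example 1.** Let $V_t$ be the variance and $W$ the Brownian motion driving it, so that $\sigma_t^2=(1-\rho^2)V_t>0$. Let $\varphi(z;v)$ be the density of the remaining log growth when the current variance is $v>0$. It is positive, being a normal mixture. The space $S^0_t$ is a translate of the span of $\partial_z^2\log\varphi$ and $\partial_z\partial_v\log\varphi$ at $v=V_t$.

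We use the following facts about $M(w)=\int e^{wz}\varphi\,dz=\exp(a(w)+vb(w))$.

- It is finite on a strip $w_-<\operatorname{Re}w<w_+$ with finite ends, and tends to infinity as real $w$ approaches either end. The functions $a'$ and $b$ are meromorphic on $\mathbb C$ with only real, simple poles, and $b$ has poles at $w_\pm$ (del Baño Rollin et al., 2009, formula (3), §3 and §§5.1–5.2).
- For $|\rho|<1$, the explicit formula shows that $M$ decays exponentially along vertical lines in the strip, while $b$ grows at most linearly (see also Lord and Kahl, 2007).

Fourier inversion shows that $\varphi$ is smooth in all its arguments, which gives (C2). It also shows that $\varphi$ and $\partial_v\varphi$ are analytic in $z$, and that the transforms of $\partial_z\varphi$ and $\partial_v\varphi$ converge absolutely in the strip.

Suppose $\lambda_1\partial_z^2\log\varphi+\lambda_2\partial_z\partial_v\log\varphi$ equals an exponential polynomial on an interval. Integrating and continuing analytically gives

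$$\psi:=\lambda_1\partial_z\varphi+\lambda_2\partial_v\varphi=\mathcal E\varphi\quad\text{on }\mathbb R,\qquad \mathcal E(z)=\sum_jP_j(z)e^{c_jz},$$

with distinct $c_j$. The transform of $\psi$ is $(\lambda_2b(w)-\lambda_1w)M(w)$.

Suppose $\mathcal E$ is not constant. Reflecting $z$ if necessary, it has a nonconstant term $P(z)e^{cz}$ for which $\operatorname{Re}c$ is maximal and nonnegative. Let $M^+$ and $\psi^+$ be the transforms of $\varphi$ and $\psi$ over $z>0$. For $\operatorname{Re}w<w_+$,

$$\psi^+(w-c)=\sum_jP_j(\partial_w)M^+(w+c_j-c).\tag{17}$$

The transforms over $z<0$ are analytic for $\operatorname{Re}w>w_-$. Hence $M^+$ and $\psi^+$ continue analytically across every nonreal point of the line $\operatorname{Re}w=w_+$.

Let real $w$ increase to $w_+$ in (17). The terms with $c_j\ne c$ stay bounded. Since $(\log M)'$ has a double pole at $w_+$, the remaining term has exact order $(w_+-w)^{-2\deg P}M(w)$, which is unbounded. If $c\ne0$, the left side stays bounded. If $c=0$, then $\deg P\ge1$, while the left side is $O((w_+-w)^{-1}M(w))$. Both cases are contradictions.

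So $\mathcal E$ is constant, and therefore $\lambda_2b(w)-\lambda_1w$ is constant. As $b$ has a pole, $\lambda_2=0$ and then $\lambda_1=0$. This proves (C3), and also shows that $\dim S_t=2$. □
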